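# A short proof of the tighter $S$-type singular value inclusion theorem for rectangular tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sang [arXiv:1706.05641] showed that, for every nonempty proper subset $S$ of $\{1,\dots,n\}$, the singular values of a real $n\times n$ dimensional rectangular tensor lie in a set $\Psi^S(\mathcal A)$, and that this set is contained in an earlier set $\Upsilon^S(\mathcal A)$. Both statements are proved here in a few lines, with no auxiliary results. One substitution replaces the eight cases in the original proof of the first statement. The second is reduced to two cases, with no division. For nonnegative tensors, the same arguments and Brouwer's fixed point theorem give Sang's bounds for the largest singular value. An example illustrates a sharper inequality that the proof yields.

**Keywords:** rectangular tensor; nonnegative tensor; singular value; inclusion set

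**AMS Subject Classification:** 15A18; 15A42; 15A69.

## 1 Introduction

Fix integers $p,q\ge1$ and $n\ge2$, and put $l=p+q$ and $N=\{1,\dots,n\}$. We write $\mathbb R^{[p,q;n,n]}$ for the set of real rectangular tensors $\mathcal A=(a_{i_1\cdots i_pj_1\cdots j_q})$ with all indices in $N$, and $\mathbb R_+^{[p,q;n,n]}$ for those with nonnegative entries. A number $\lambda\in\mathbb C$ is a *singular value* of $\mathcal A$ if some $x,y\in\mathbb C^n\setminus\{0\}$ satisfy, for every $k\in N$,

$$
\begin{aligned}
\lambda x_k^{l-1}&=\sum_{i_2,\dots,i_p,j_1,\dots,j_q\in N}a_{ki_2\cdots i_pj_1\cdots j_q}\,x_{i_2}\cdots x_{i_p}y_{j_1}\cdots y_{j_q},\\
\lambda y_k^{l-1}&=\sum_{i_1,\dots,i_p,j_2,\dots,j_q\in N}a_{i_1\cdots i_pkj_2\cdots j_q}\,x_{i_1}\cdots x_{i_p}y_{j_2}\cdots y_{j_q}.
\end{aligned}\tag{1}
$$

The set of singular values is $\sigma(\mathcal A)$, and $\lambda_0=\max\{|\lambda|:\lambda\in\sigma(\mathcal A)\}$ is the *largest singular value*. See [1–3] for the basic theory, and [2] for the connections with elasticity and quantum entanglement.

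An $S$-type estimate locates eigenvalues or singular values by means of a partition of $N$ into two parts [4–7]. Throughout, $S$ is any nonempty proper subset of $N$, $\bar S=N\setminus S$, and $P^S=(S\times\bar S)\cup(\bar S\times S)$. Let $R_k$ and $C_k$ be the sums of the moduli of the entries whose first index, respectively $(p+1)$th index, is $k$. Put

$$
M_k=\max\{R_k,C_k\},\qquad m_k=\min\{R_k,C_k\},
$$

$$
r_i^j=R_i-|a_{ij\cdots j}|,\qquad c_i^j=C_i-|a_{j\cdots jij\cdots j}|,
$$

where $i$ stands in position $p+1$ of the last entry. Sang's earlier inclusion set is as follows.

**Theorem 1** ([7, Theorem 1]). *Every $\mathcal A\in\mathbb R^{[p,q;n,n]}$ satisfies*

$$
\sigma(\mathcal A)\subseteq\Upsilon^S(\mathcal A)=\bigcup_{(i,j)\in P^S}\big(\hat\Upsilon_{i,j}\cup\tilde\Upsilon_{i,j}\big),
$$

*where*

$$
\begin{aligned}
\hat\Upsilon_{i,j}&=\{z\in\mathbb C:(|z|-r_i^j)|z|\le|a_{ij\cdots j}|M_j\},\\
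\tilde\Upsilon_{i,j}&=\{z\in\mathbb C:(|z|-c_i^j)|z|\le|a_{j\cdots jij\cdots j}|M_j\}.
\end{aligned}
$$

To state the accompanying bounds, let $\rho(b,c)=\frac12\big(b+\sqrt{b^2+4c}\big)$ for $b,c\ge0$.

**Theorem 2** ([7, Theorem 2]). *For $\mathcal A\in\mathbb R_+^{[p,q;n,n]}$, let $U^S(\mathcal A)$ be the largest of the numbers*

$$
\rho(r_i^j,\,a_{ij\cdots j}M_j),\qquad\rho(c_i^j,\,a_{j\cdots jij\cdots j}M_j),\qquad(i,j)\in P^S,
$$

*and let $L^S(\mathcal A)$ be the smallest of the numbers obtained by writing $m_j$ for $M_j$. Then $L^S(\mathcal A)\le\lambda_0\le U^S(\mathcal A)$.*

In [8], Sang introduced a set $\Psi^S(\mathcal A)$ and proved that

$$
\sigma(\mathcal A)\subseteq\Psi^S(\mathcal A)\subseteq\Upsilon^S(\mathcal A).
$$

That proof, the only one we know of, adapts the argument of Li, Jiao and Li [5] for square tensors. For the first inclusion it selects the largest coordinates of $x$ and of $y$ in each of $S$ and $\bar S$. It then distinguishes eight cases according to their sizes and multiplies two inequalities, treating a vanishing coordinate separately. The proof of the second inclusion has seven branches and uses two lemmas on quotients from [9].

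We prove both inclusions in full and without citing any result. For the first, we bound all coordinates at once by row and column sums, and substitute these bounds into one equation of (1). The second index of the set containing $\lambda$ is then chosen from the numbers $M_k$, so the four maxima are not needed and no coordinate has to be cancelled. For the second, one comparison of $|z|$ with $M_i$ suffices. We also prove the bounds for $\lambda_0$ that [8] states with only a reference to similar arguments. Theorems 3–6 below are Theorems 3–6 of [8], and they imply Theorems 1 and 2.

The Geršgorin estimate and the splitting of a sum according to $S$ already occur in [5, 8]. Substituting a row sum estimate back into the eigenvalue equation is the idea behind the classical matrix bound $|\lambda|^2\le\max_j\sum_k|a_{jk}|R_k$, and is related to the Minc-type bounds of [10, 11]. Treating $(x,y)$ as one vector is also a known device; compare [12]. Our contribution is the simplification of the proofs.

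## 2 Main results

The following notation handles rows and columns together. The *row slice* and the *column slice at $j$* are the arrays $u=(u_\alpha)_{\alpha\in N^{l-1}}$ formed by the moduli of the entries whose first index, respectively $(p+1)$th index, is $j$. Here $\alpha$ lists the remaining indices. The sum $\|u\|=\sum_\alpha u_\alpha$ is $R_j$ or $C_j$. We write $\mu_\alpha$ for the monomial that multiplies the corresponding entry in (1). It is a product of $l-1$ coordinates of $(x,y)$, with the indices listed in $\alpha$.

For $T\subseteq N$, let $\Delta^T=T^{l-1}$ and $\overline{\Delta^T}=N^{l-1}\setminus\Delta^T$. For $E\subseteq N^{l-1}$, let $u(E)=\sum_{\alpha\in E}u_\alpha$. This sum is denoted by $r_j^E$ for the row slice at $j$ and by $c_j^E$ for the column slice. (For columns, [8] also writes $\Omega^T$ for $\Delta^T$.)

**Theorem 3.** *For every $\mathcal A\in\mathbb R^{[p,q;n,n]}$ and every nonempty proper subset $S$ of $N$,*

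$$
\sigma(\mathcal A)\subseteq\Psi^S(\mathcal A)=\bigcup_{T\in\{S,\bar S\}}\ \bigcup_{i\in T,\ j\in N\setminus T}\big(\hat\Psi^T_{i,j}\cup\tilde\Psi^T_{i,j}\big),
$$

*where*

$$
\begin{aligned}
\hat\Psi^T_{i,j}&=\big\{z\in\mathbb C:\big(|z|-r_j^{\overline{\Delta^T}}\big)|z|\le r_j^{\Delta^T}M_i\big\},\\
\tilde\Psi^T_{i,j}&=\big\{z\in\mathbb C:\big(|z|-c_j^{\overline{\Delta^T}}\big)|z|\le c_j^{\Delta^T}M_i\big\}.
\end{aligned}
$$

**Proof.** Let $\lambda\in\sigma(\mathcal A)$ and $t=|\lambda|$. Since (1) is homogeneous in $(x,y)$, we may divide $(x,y)$ by a coordinate of largest modulus. Then $x_j=1$ or $y_j=1$ for some $j$, and every monomial satisfies $|\mu_\alpha|\le1$. Hence (1) gives

$$
t|x_k|^{l-1}\le R_k,\qquad t|y_k|^{l-1}\le C_k\qquad(k\in N).\tag{2}
$$

Let $T\in\{S,\bar S\}$ be the part not containing $j$, and choose $i\in T$ with $M_i$ largest. In modulus, $\mu_\alpha$ is at most the $(l-1)$th power of its largest factor, so (2) gives $t|\mu_\alpha|\le M_i$ for $\alpha\in\Delta^T$. Now take the equation in (1) for the coordinate equal to $1$, let $u$ be its slice, and multiply the equation by $\lambda$. Taking moduli,

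$$
t^2\le\sum_\alpha u_\alpha\,t|\mu_\alpha|\le u\big(\overline{\Delta^T}\big)\,t+u(\Delta^T)\,M_i.\tag{3}
$$

Thus $\lambda\in\hat\Psi^T_{i,j}\cup\tilde\Psi^T_{i,j}$. ∎

We turn to the comparison with Theorem 1. By definition, a number of modulus $t$ lies in $\Upsilon^S(\mathcal A)$ exactly when, for some $(i,j)\in P^S$ and some slice $u$ at $j$,

$$
t^2\le(\|u\|-u_{i\cdots i})\,t+u_{i\cdots i}\,M_i.\tag{4}
$$

**Theorem 4.** *Under the assumptions of Theorem 3, $\Psi^S(\mathcal A)\subseteq\Upsilon^S(\mathcal A)$.*

**Proof.** Let $z\in\Psi^S(\mathcal A)$ and $t=|z|$. There are $T\in\{S,\bar S\}$, $i\in T$, $j\notin T$ and a slice $u$ at $j$ such that, with $b=u(\Delta^T)$,

$$
t^2\le(\|u\|-b)\,t+b\,M_i.\tag{5}
$$

Note that $u_{i\cdots i}\le b\le\|u\|\le M_j$.

If $t\ge M_i$, lowering $b$ to $u_{i\cdots i}$ does not decrease the right side of (5). This gives (4).

If $t<M_i$, then $t^2\le M_it$, and (5) gives $t^2\le\|u\|M_i\le M_iM_j$. Choose a slice $v$ at $i$ with $\|v\|=M_i$. Then

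$$
t^2\le\|v\|\min\{t,M_j\}\le(\|v\|-v_{j\cdots j})\,t+v_{j\cdots j}\,M_j,
$$

which is (4) with $i$ and $j$ interchanged. ∎

**Remark 1.** The proof of Theorem 3 also yields an inequality that does not involve $S$. Replace each factor $x_k$ of $\mu_\alpha$ by $R_k$ and each factor $y_k$ by $C_k$, and let $G_\alpha$ be the geometric mean of the resulting $l-1$ numbers. By (2), $t|\mu_\alpha|\le G_\alpha$. So the first inequality in (3) shows that every singular value satisfies

$$
|\lambda|^2\le\sum_\alpha u_\alpha\min\{|\lambda|,G_\alpha\}\tag{6}
$$

for one of the $2n$ slices $u$. Since $G_\alpha\le\max_{i\in T}M_i$ for $\alpha\in\Delta^T$, inequality (6) implies $\lambda\in\Psi^S(\mathcal A)$ for all $S$ at once.

The rest of this section concerns nonnegative tensors and is not needed for Theorems 3 and 4. The smaller root of $t^2-bt-c$ is nonpositive when $b,c\ge0$, so

$$
t^2\le bt+c\iff t\le\rho(b,c)\qquad(t,b,c\ge0).\tag{7}
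$$

The lower bounds come from reversing the inequalities in the two proofs above. The fixed point step is the usual one in Perron–Frobenius theory; compare [2, 13].

**Theorem 5.** *Let $\mathcal A\in\mathbb R_+^{[p,q;n,n]}$ and $\emptyset\ne S\subsetneq N$. Let $\Phi^S(\mathcal A)$ be the largest of the numbers*

$$
\rho\big(r_j^{\overline{\Delta^T}},\,r_j^{\Delta^T}M_i\big),\qquad
\rho\big(c_j^{\overline{\Delta^T}},\,c_j^{\Delta^T}M_i\big),\qquad T\in\{S,\bar S\},\ i\in T,\ j\in N\setminus T,
$$

*and let $\Theta^S(\mathcal A)$ be the smallest of the numbers obtained by writing $m_i$ for $M_i$. Then $\Theta^S(\mathcal A)\le\lambda_0\le\Phi^S(\mathcal A)$.*

**Proof.** By (7), $\Psi^S(\mathcal A)$ is the disc $|z|\le\Phi^S(\mathcal A)$, so Theorem 3 gives the upper bound. For the lower bound we may assume $\Theta^S(\mathcal A)>0$.

Write $w=(x,y)$, let $F(w)$ be the vector of the $2n$ right sides of (1), and let $\mathbf 1$ be the all-ones vector. Bracketed exponents denote coordinatewise powers. For $0<\varepsilon\le1$, send $w$ to $(F(w)+\varepsilon\mathbf 1)^{[1/(l-1)]}$ divided by the sum $s$ of its coordinates. This is a continuous map of the simplex $\{w\ge0:\sum_kw_k=1\}$ into itself, so it has a fixed point $w$ by Brouwer's theorem. With $t=s^{l-1}>0$, we have

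$$
F(w)+\varepsilon\mathbf 1=t\,w^{[l-1]},\qquad w>0.\tag{8}
$$

Since $F$ is bounded on the simplex, $t$ is bounded independently of $\varepsilon$.

The coordinatewise inequality $t\,w^{[l-1]}>F(w)$ is homogeneous. Apply it to the multiple $(x',y')$ of $w$ whose smallest coordinate, $x'_j$ or $y'_j$, equals $1$. There every monomial satisfies $\mu_\alpha\ge1$, so $t(x'_k)^{l-1}\ge R_k$ and $t(y'_k)^{l-1}\ge C_k$ for all $k$. Let $T$ be the part not containing $j$, and choose $i\in T$ with $m_i$ smallest. A monomial is at least the $(l-1)$th power of its smallest factor, so $t\mu_\alpha\ge m_i$ for $\alpha\in\Delta^T$. For the slice $u$ of the coordinate equal to $1$, we get

$$
t^2>\sum_\alpha u_\alpha\,t\mu_\alpha\ge u\big(\overline{\Delta^T}\big)\,t+u(\Delta^T)\,m_i.
$$

Hence $t>\Theta^S(\mathcal A)$ by (7).

Let $\varepsilon\to0$ in (8) along a sequence on which $(t,w)$ converges. The limit is a solution of (1) with $\lambda\ge\Theta^S(\mathcal A)>0$ and $(x,y)$ in the simplex. Multiplying the two lines of (1) by $x_k$ and $y_k$, respectively, and summing over $k$ gives $\lambda\sum_kx_k^l=\lambda\sum_ky_k^l$. So both $x$ and $y$ are nonzero. Thus $\lambda\in\sigma(\mathcal A)$ and $\lambda_0\ge\Theta^S(\mathcal A)$. ∎

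**Theorem 6.** *Under the assumptions of Theorem 5,*

$$
L^S(\mathcal A)\le\Theta^S(\mathcal A)\le\lambda_0\le\Phi^S(\mathcal A)\le U^S(\mathcal A).
$$

**Proof.** By (7), $\Upsilon^S(\mathcal A)$ is the disc $|z|\le U^S(\mathcal A)$, so Theorem 4 gives the last inequality. By Theorem 5, it remains to show that $t>\Theta^S(\mathcal A)$ implies $t>L^S(\mathcal A)$. For such a $t$, (7) provides $T\in\{S,\bar S\}$, $i\in T$, $j\notin T$ and a slice $u$ at $j$ with

$$
t^2>(\|u\|-b)\,t+b\,m_i,\qquad b=u(\Delta^T).
$$

If $t\le m_i$, this remains true when $b$ is lowered to $u_{i\cdots i}$. If $t>m_i$, then $t^2>m_it$ and $t^2>\|u\|m_i\ge m_im_j$. A slice $v$ at $i$ with $\|v\|=m_i$ then satisfies

$$
t^2>\|v\|\max\{t,m_j\}\ge(\|v\|-v_{j\cdots j})\,t+v_{j\cdots j}\,m_j.
$$

In both cases (7) gives $t>L^S(\mathcal A)$. ∎

We close by applying Remark 1 to the tensor considered in [8].

**Example 1.** Let $\mathcal A\in\mathbb R_+^{[2,2;3,3]}$ have the nonzero entries

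$$
\begin{gathered}
a_{1121}=2,\quad a_{1131}=5,\quad a_{1222}=5,\quad a_{2111}=4,\quad a_{2212}=6,\\
a_{2232}=1,\quad a_{3111}=8,\quad a_{3222}=9,\quad a_{3313}=8,\quad a_{3323}=10.
\end{gathered}
$$

Then $(R_1,R_2,R_3)=(12,11,35)$ and $(C_1,C_2,C_3)=(26,26,6)$.

(i) For $S=\{3\}$, the discs $\Upsilon^S(\mathcal A)$ and $\Psi^S(\mathcal A)$ have radii $\rho(27,208)\approx33.2547$ and $\rho(18,442)\approx31.8692$. The lower bounds are $L^S(\mathcal A)=\rho(5,11)\approx6.6533$ and $\Theta^S(\mathcal A)=\rho(0,66)\approx8.1240$. These values agree with [8].

(ii) If (6) holds for the row slice at $3$, then

$$
|\lambda|^2\le8(12\cdot26^2)^{1/3}+9(11\cdot26^2)^{1/3}+18(35\cdot26\cdot6)^{1/3}<656<26^2.
$$

If (6) holds for any other slice $u$, then $|\lambda|\le\|u\|\le26$. Hence $\lambda_0\le26$. The value reported in [8] is $\lambda_0\approx18.0755$.

## 3 Conclusion

For $\mathcal A\in\mathbb R^{[p,q;n,n]}$, the inclusion $\sigma(\mathcal A)\subseteq\Psi^S(\mathcal A)$ follows from substituting the row and column sum estimates into the equation of a largest coordinate. The inclusion $\Psi^S(\mathcal A)\subseteq\Upsilon^S(\mathcal A)$ follows from comparing $|z|$ with one number $M_i$. Zero coordinates and zero entries need no separate treatment in either proof. For nonnegative tensors these inclusions give the upper bounds of [8], and the reversed arguments, together with Brouwer's theorem, give the lower bounds.
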